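\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{policy}{Policy}
\newcommand{\optm}{\mathrm{OPT}^-}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Guarantees for Constrained Submodular Maximization in the Round-Robin Protocol}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Round-Robin protocol, $n$ agents take turns picking items, each maximizing her own submodular objective under her own constraint. Amanatidis, Birmpas, Lazos, Leonardi and Reiffenh\"auser proved that a greedy agent with a monotone objective and a $p$-system constraint secures a $1/(n+p)$ fraction of the best value available at her first turn. No policy can guarantee more than $1/n$. We give polynomial-time policies that secure $(1-\eps)/n$ for every matroid when $n\ge2$, and for every intersection of $p$ matroids, or $p$-matchoid, when $n\ge2p+1$. For $p$-matchoids we beat $1/(n+p)$ for all $n\ge2$ and all $p$, and we obtain $1/(\max\{n,p\}+O(p^{2/3}))$. For arbitrary $p$-systems we obtain $1/(n+p-1+o(1))$ in expectation, as $n/p^2\to\infty$. Polynomially many queries do not suffice to beat $1/(n+p-1)$ deterministically, nor with randomness when $p$ divides $n-1$. Finally, for non-monotone objectives, we replace the known $1/(4n+4p+2)$ by expected guarantees of $(1-o(1))/(n+p)$ for $p$-systems and $(1-o(1))/\max\{n,p\}$ for $p$-matchoids.
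\end{abstract}

\section{Introduction}

When several parties draw on one pool of indivisible resources, each would like to know what she can count on, whatever the others do. The question is especially natural when they take turns, since the procedure then leaves every decision to the participants.

Amanatidis et al.\ \cite{ABLLR} studied this question for $n$ agents with submodular objectives and combinatorial constraints. An agent's benchmark is $\optm$, the value of her best feasible set among the items present at her first turn. Their main theorem \cite[Theorem 3.1]{ABLLR} states that, with a monotone objective and a $p$-system constraint, choosing greedily secures $\optm/(n+p)$.

To see where this factor comes from, think of firms that recruit consultants in turns, each subject to its own quotas. A single hire can make $p$ members of a firm's ideal team ineligible and duplicate the skills of another. Before the firm hires again, its rivals can take $n-1$ more. The analysis of the greedy policy adds these losses. On the other hand, the only obvious barrier is the objective $f(S)=|S|$, for which no policy can guarantee more than $\optm/n$. Does an agent really have to pay both for the competition and for her constraint?

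We show that, for constraints built from matroids, she essentially pays only for the larger of the two. For general $p$-systems the guarantee can be improved as well, but the two costs do add up.

\medskip\noindent\textbf{Our Contribution.}
We keep the protocol and the benchmark of \cite{ABLLR} and change only the agent's policy. All our policies run in polynomial time and assume nothing about the other agents. We say that a policy has \emph{factor} $\rho$ if it secures $\optm/\rho$. In this overview we suppress an arbitrarily small loss of $1-\eps$.

\begin{itemize}
\item \textbf{The optimal factor for matroids and matchoids.} For a monotone objective, a $p$-matchoid and $n\ge2$, we obtain with high probability the factor
\begin{equation}\label{eq:rho}
\rho(n,p)=\begin{cases} n, & n\ge 2p+1,\\[2pt] 1+\dfrac{4p^2}{4p+1-n}, & n\le 2p\end{cases}
\end{equation}
(Theorem~\ref{thm:main}). The first value is optimal even with unlimited computation. The second is at most $p+(n+1)/2$, so $\rho(n,p)<n+p$ always. For a single matroid we obtain the optimal factor $n$ also when $n=2$ (Theorem~\ref{thm:two}).

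\item \textbf{A maximum in place of a sum.} A deterministic policy has factor $(N^{1/3}+1)^3=(1+o(1))N$ on $p$-matchoids, where $N=\max\{n,p\}$ (Theorem~\ref{thm:prices}). This is asymptotically optimal throughout $n\ge p$, and it asymptotically halves $n+p$ when $n=p$.

\item \textbf{General $p$-systems.} Under exactly the hypotheses of \cite[Theorem 3.1]{ABLLR}, we obtain the factor $n+p-1+16(p^2/n)^{1/3}$ in expectation (Theorem~\ref{thm:systems}). This is an improvement only when $n$ is large compared to $p^2$. The term $n+p-1$ cannot be lowered by deterministic policies, nor by randomized ones when $p$ divides $n-1$ (Theorem~\ref{thm:lower}).

\item \textbf{Non-monotone objectives.} In place of the deterministic factor $4n+4p+2$ of \cite[Theorem 5.1]{ABLLR}, we obtain in expectation $(1+\sqrt{n+p-1})^2$ for $p$-systems and $(1+o(1))N$ for $p$-matchoids (Theorems~\ref{thm:nm-systems} and~\ref{thm:nm-matchoids}).
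\end{itemize}

\noindent\textbf{Technical Challenges.}
Our main policy follows a fractional plan $x$. An item with $x_e$ near $1$ is expensive to lose, but picking it displaces little of the plan. An item with $x_e$ near $0$ displaces more, but is cheap to lose. This trade-off keeps the two losses from adding up. The difficulty is to value the plan. Under the multilinear extension, removing several items may cost much more than the gradient predicts. We instead draw items repeatedly and stop after a geometric number of draws. By memorylessness, the same weights then describe the gain from a pick exactly and bound the loss from \emph{any} removal (Lemma~\ref{lem:extension}). For the factor $(1+o(1))N$ we use prices instead, chosen so that the price of a pick pays both for the items it blocks and for those that the others take next.

\medskip\noindent\textbf{Related Work.}
The closest work is \cite{ABLLR}, which obtains the factor $n$ for cardinality constraints. We know of no later improvement of its bound $n+p$. For a single agent, greedy has factor $p+1$ on $p$-systems \cite{FNW}, continuous greedy has factor $e/(e-1)$ on matroids \cite{CCPV}, and recent local search algorithms \cite{FeldmanWard,SingerThiery} reach $p/2+o(p)$ on intersections of $p$ matroids. Computing an $\alpha$-approximate solution and then competing for it gives only the factor $\alpha n$.

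We borrow several ideas. The auxiliary potential in Lemma~\ref{lem:start} follows the non-oblivious method of \cite{FilmusWard,Zhang}. Repairing a fractional solution by exchanges is as in \cite{CVZ,ASW}, and Section~\ref{sec:two} starts with measured continuous greedy \cite{FNS}. Our prices are sums of the \emph{water levels} of Hathcock et al.\ \cite{HJPSZ}, which come from the principal partition of a matroid. Soto \cite{Soto} used the associated minors for the secretary problem, and local search on squared weights goes back to Berman \cite{Berman}. We also use simultaneous greedy \cite{FHK23} and random discarding \cite{FHK17,Han}. In particular, Theorem~\ref{thm:nm-systems} is a direct adaptation of the single-agent approach of Han et al.\ \cite{Han}. Our lower bounds combine a hidden feasible set, as in \cite{BV}, with box games and potential strategies from positional games \cite{CE,ES}.

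\section{Preliminaries}

Objectives $f:2^M\to\mathbb{R}_{\ge0}$ are submodular, satisfy $f(\emptyset)=0$, and are given by value oracles. We write $S+e$ for $S\cup\{e\}$, $f(e\mid S)$ for $f(S+e)-f(S)$, and $w(S)$ for $\sum_{e\in S}w(e)$. We often use
\begin{equation}\label{eq:sub}
f(S\cup Y)\le f(S)+\sum_{e\in Y\setminus S}f(e\mid S).
\end{equation}
The \emph{prefix weights} $w$ of an ordered set $A$ give each item of $A$ its marginal value with respect to its predecessors, and are zero outside $A$. They satisfy
\begin{equation}\label{eq:prefix}
w(A)=f(A)\qquad\text{and}\qquad w(Y)\le f(Y)\ \text{ for all }Y\subseteq A.
\end{equation}

\begin{definition}
A nonempty down-closed family of \emph{feasible} sets is a \emph{$p$-system} if, for every $X\subseteq M$, the sizes of any two maximal feasible subsets of $X$ are within a factor $p$. A \emph{$p$-matchoid} is given by matroids $\cM_j$ on sets $M_j\subseteq M$, with each item in at most $p$ of the $M_j$. Here $S$ is feasible if $S\cap M_j$ is independent in $\cM_j$ for all $j$.
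\end{definition}

Every $p$-matchoid is a $p$-system. Intersections of $p$ matroids are $p$-matchoids, and matchings are $2$-matchoids. For $p=1$, both notions coincide with matroids. A $p$-system is given by a feasibility oracle, and a matchoid by an independence oracle for each of its matroids. We use the standard polynomial-time algorithms for matroid polytopes and submodular minimization \cite{Schrijver}.

The following is the usual charging argument for $p$-systems.

\begin{lemma}\label{lem:charge}
In a $p$-system, let $\{e_1,\dots,e_s\}$ and $Y$ be feasible, let $S_t=\{e_1,\dots,e_t\}$, and let $\tau_1\ge\dots\ge\tau_s\ge0$. Suppose that each $o\in Y$ has an index $t(o)$ such that $o\in S_{t(o)}$ or $S_{t(o)}+o$ is infeasible. Then $\sum_{o\in Y}\tau_{t(o)}\le p\sum_t\tau_t$.
\end{lemma}
\begin{proof}
Let $Y_t=\{o:t(o)\le t\}$. As $S_t$ is a maximal feasible subset of $S_t\cup Y_t$, we have $|Y_t|\le pt$. Multiply by $\tau_t-\tau_{t+1}$, where $\tau_{s+1}=0$, and sum.
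\end{proof}

\subsection{The Round-Robin Framework}

In the protocol of \cite{ABLLR}, $n\ge2$ agents act in a fixed cyclic order for $\lceil m_0/n\rceil$ rounds, where $m_0$ is the number of items. At each turn an agent takes at most one item. We fix one agent. Her policy sees her own oracles and the picks made so far. The others may act arbitrarily and adaptively, but do not know her future random choices.

Let $M$ consist of the items that are available at her first turn and feasible as singletons. Let $m=|M|$ and let $O\subseteq M$ be an optimal feasible set, so that $\optm=f(O)$. Put $W=\max_{e\in M}f(\{e\})\le\optm$. We may assume $W>0$.

Items taken by others are \emph{lost}, and items of $M$ that are neither picked nor lost are \emph{remaining}. If fewer than $n-1$ remaining items are taken after one of her picks, the agent declares further items lost, until there are $n-1$ such items or nothing remains. Thus at most $n-1$ items are lost after each pick, and the protocol cannot end while she still wants a remaining item.

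Some policies estimate polynomially many expectations of $[0,W]$-valued random variables, to within $\delta=W/k$ for a polynomially bounded $k$. By Hoeffding's inequality, polynomially many fresh samples make all estimates accurate, except with exponentially small probability. This is what \emph{with high probability} refers to, and we assume accuracy in the proofs. Running times are polynomial in $m$, $n$, $p$ and $1/\eps$.

\section{The Power of Fractional Plans for Monotone Objectives}

We begin with the main result.

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1)$, an agent with a monotone objective and a $p$-matchoid constraint has a polynomial-time policy that, with high probability, builds a feasible set $S$ with $f(S)\ge(1-\eps)\optm/\rho(n,p)$, where $\rho$ is given by \eqref{eq:rho}. In particular, $f(S)\ge(1-\eps)\optm/n$ if $n\ge2p+1$.
\end{theorem}

\begin{proof}
Put $\rho=\rho(n,p)$, $\beta=\rho-1>p$, $k=\lceil5m\rho/\eps\rceil$ and $\delta=W/k$. Let $P$ be the set of $x\in[0,1]^M$ whose restriction to each $M_j$ lies in the matroid polytope of $\cM_j$.

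For $y\in\mathbb{R}_{\ge0}^M$, draw symbols independently, getting item $e$ with probability $y_e/(1+y(M))$ and \emph{stop} with probability $1/(1+y(M))$. Let $R(y)$ be the set of items drawn before the first stop. It can be sampled in at most $m+1$ steps by skipping repetitions. Define
\[
G(S,y)=\E\,f(S\cup R(y)),\qquad g_e(S,y)=\E\,f(e\mid S\cup R(y)).
\]
Clearly $G(S+e,y)=G(S,y)+g_e(S,y)$. We need three lemmata, which are proved after the theorem.

\begin{lemma}\label{lem:extension}
If $0\le y'\le y$, then $G(S,y)-G(S,y')\le\sum_e(y_e-y'_e)\,g_e(S,y)$. Equality holds for $y'=0$.
\end{lemma}

\begin{lemma}\label{lem:start}
In polynomial time one can find $x\in P$ with $kx$ integral and $G(\emptyset,x/\beta)\ge\optm/\rho-3m\delta$.
\end{lemma}

\begin{lemma}\label{lem:select}
Given a nonempty set of items with numbers $x_d\in(0,1]$ and $w_d\ge0$, some item $e$ satisfies
\begin{equation}\label{eq:select}
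\beta w_e\ \ge\ p(1-x_e)\max_d w_d+(n-1)\max_d x_dw_d.
\end{equation}
\end{lemma}

The agent keeps her solution $S$ and a plan $x$ supported on the remaining items, with $kx$ integral and $x+\one_S\in P$. This implies that $S+e$ is feasible whenever $x_e>0$.

\begin{policy}
Start with $S=\emptyset$ and the plan of Lemma~\ref{lem:start}. At each turn, as long as $x\ne0$:
\begin{enumerate}
\item For $d$ in the support of $x$, compute an estimate $w_d\ge0$ of $g_d(S,x/\beta)$. Pick an item $e$ of the support that satisfies \eqref{eq:select}.
\item For each $j$ with $e\in M_j$, write the restriction of $x+\one_S$ to $M_j$ as the average of $k$ independent sets. Insert $e$ into the $k(1-x_e)$ sets that miss it. Whenever this creates a circuit, delete from it an item outside $S+e$.
\item For every deletion of an item $d$ in Step 2, lower $x_d$ by $1/k$, stopping at zero. Add $e$ to $S$ and set $x_e=0$. After the other agents move, set $x_d=0$ for each lost item $d$.
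\end{enumerate}
\end{policy}

The decompositions in Step 2 are provided by Edmonds' matroid partition algorithm, applied to parallel copies of the items \cite{Schrijver}. All $k$ sets contain $S\cap M_j$, and every circuit has an item outside the feasible set $S+e$. Since matroid polytopes are down-closed, the invariants are preserved.

Consider a turn that changes $(S,x)$ to $(S+e,x')$. The deletions remove mass at most $p(1-x_e)$, and at most $n-1$ items are lost. Hence \eqref{eq:select} gives $\sum_{d\ne e}(x_d-x'_d)w_d\le\beta w_e$. Write $g_d=g_d(S,x/\beta)$. We have $g_d(S+e,x/\beta)\le g_d$ and $g_e(S+e,x/\beta)=0$, so Lemma~\ref{lem:extension}, applied at $S+e$, yields
\begin{align*}
G(S+e,x'/\beta)&\ge G(S,x/\beta)+g_e-\frac1\beta\sum_{d\ne e}(x_d-x'_d)\,g_d\\
&\ge G(S,x/\beta)-\delta-\delta\|x-x'\|_1.
\end{align*}
There are at most $m$ picks and $x$ only decreases, so $G$ drops by at most $2m\delta$ in total. At the end $x=0$ and $G=f(S)$. Therefore $f(S)\ge\optm/\rho-5m\delta\ge(1-\eps)\optm/\rho$.
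\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:extension}}]
Generate $R(y)$ and mark each draw of an item $e$ independently with probability $1-y'_e/y_e$. The unmarked draws before the stop form a set distributed as $R(y')$. Start from $S$ together with this set, and insert the marked draws from last to first. When a draw of $e$ is inserted, the set $R^+$ of all later draws before the stop is already present. So the gain is at most $f(e\mid S\cup R^+)$, with equality if $y'=0$.

Condition on the $t$-th draw preceding the stop and being a marked draw of $e$. Then $R^+$ is distributed as $R(y)$, so the bound has expectation $g_e(S,y)$. The probabilities of these events sum to
\[
\sum_{t\ge1}\Big(\frac{y(M)}{1+y(M)}\Big)^{t-1}\frac{y_e-y'_e}{1+y(M)}=y_e-y'_e.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:start}}]
Let $U(y)$ contain each item $d$ independently with probability $1-\exp(-y_d)$, and let $H(y)=\E f(U(y))$. Then $\partial_dH(y)=\E f(d\mid U(y))$, and all second derivatives of $H$ lie in $[-W,0]$. Realize the draws by independent Poisson processes, with rate $1$ for the stop. This shows that $R(y)$ is distributed as $U(ty)$, where $t$ is exponential with mean $1$. Consequently,
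\[
\Psi(y)=\int_0^\infty\frac{\exp(-t)}{t}\,H(ty)\,dt
\]
has gradient $g(\emptyset,y)$ and second derivatives in $[-W,0]$. Also $0\le\Psi(y)\le Wy(M)$.

Start at $x=0$. Estimate $g=g(\emptyset,x/\beta)$ by $w$ and find $v\in P$ maximizing $w\cdot v$. If $w\cdot(v-x)>3m\delta$, replace $x$ by $x+\alpha(v-x)$, where $\alpha=\delta/(mW)$, and repeat. In such a step $g\cdot(v-x)\ge2m\delta$, so $\Psi(x/\beta)$ grows by at least
\[
\frac{2\alpha m\delta}{\beta}-\frac W2\Big(\frac{\alpha m}{\beta}\Big)^2\ge\frac{\delta^2}{\beta W}.
\]
As $\Psi(x/\beta)\le mW/\beta$, there are at most $mk^2$ steps. At the end $g(O)\le g\cdot x+4m\delta$. The equality in Lemma~\ref{lem:extension} gives $g\cdot x=\beta G(\emptyset,x/\beta)$. By monotonicity and \eqref{eq:sub},
\[
\optm\le G(\emptyset,x/\beta)+g(O)\le\rho\,G(\emptyset,x/\beta)+4m\delta.
\]
Finally, round $x$ down to multiples of $1/k$. This costs at most $m\delta$ by Lemma~\ref{lem:extension}, and $\rho\ge2$ gives the claim.
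\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:select}}]
Let $q=n-1$, $A=\max_dw_d$ and $\mu=\max_dx_dw_d$. If $(\beta-p)A\ge q\mu$, an item of weight $A$ works. Otherwise $\mu>0$ and $A/\mu<q/(\beta-p)$. Take $e$ with $x_ew_e=\mu$. After multiplying \eqref{eq:select} by $x_e/\mu$, we see that it suffices to prove
\[
\beta(\beta-p)\ge q\,x_e(\beta-px_e).
\]
If $q\ge2p$, then $\beta=q$, the right side is nondecreasing in $x_e\in[0,1]$, and equality holds at $1$. If $q<2p$, the right side is at most $q\beta^2/(4p)$. This equals $\beta(\beta-p)$, because $\beta=4p^2/(4p-q)$.
\end{proof}

\subsection{Two Agents and a Single Matroid}\label{sec:two}

For matroids, Theorem~\ref{thm:main} is optimal when $n\ge3$ and gives the factor $7/3$ when $n=2$. To close this gap, we let the agent improve her plan before each pick.

\begin{theorem}\label{thm:two}
For every $n\ge2$ and $\eps\in(0,1)$, an agent with a monotone objective and a matroid constraint has a polynomial-time policy that secures $(1-\eps)\optm/n$ with high probability.
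\end{theorem}

\begin{proof}
Only $n=2$ is left. Put $k=\lceil23m/\eps\rceil$, $\delta=W/k$ and $\theta=1-2^{-1/k}\le1/k$. The plan consists of sets $I_1,\dots,I_k$ of remaining items, with every $S\cup I_a$ independent. Call each occurrence of an item a \emph{token}, and let $kx_d$ be the number of tokens of $d$. Activate the tokens independently with probability $\theta$, and let $R$ be the set of items with an active token. Write $H=\E f(S\cup R)$ and $h_d=\E f(d\mid S\cup R)$. Conditioning on the tokens concerned gives three facts:
\begin{enumerate}
\item[(i)] deleting a token multiplies each $h_d$ by at most $1/(1-\theta)$;
\item[(ii)] deleting a token of $d$ lowers $H$ by $\theta$ times the new value of $h_d$;
\item[(iii)] deleting all tokens of $d$ lowers $H$ by $2^{x_d}-1$ times the old value of $h_d$.
\end{enumerate}

\emph{The initial plan.} Fill $I_1,\dots,I_k$ in order, each with an independent set of maximum estimated $h$-weight. Its true weight is at least $h(O)-2m\delta\ge\optm-2m\delta-H$. By considering the events that exactly one new token is active, $H$ grows by at least $\theta'=\theta(1-\theta)^m$ times this weight. Since $t\mapsto1-(1-t)^k$ is concave, we end with
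\[
H\ge\big(1-(1-\theta')^k\big)(\optm-2m\delta)\ge\frac{(1-\theta)^m}{2}(\optm-2m\delta)\ge\Big(1-\frac{3m}{k}\Big)\frac{\optm}{2}.
\]

\emph{Improving the plan.} A \emph{swap} replaces some $e\in I_a$ by a remaining $d\notin I_a$, keeping $S\cup I_a$ independent. At each turn, perform swaps as long as there is one for which the estimate of $h_d$ exceeds that of $h_e$ by more than $4\delta$. For such a swap $h_d>h_e+2\delta$. Deleting the token raises $h_e$ by at most $\theta W\le\delta$ and does not lower $h_d$. By (ii), the swap raises $H\le mW$ by at least $\theta\delta$, so there are polynomially many swaps. Afterwards $h_d\le h_e+6\delta$ for every possible swap.

\emph{Picking.} Pick $e$ with $x_e>0$ that maximizes the estimate of $(2^{x_e}-1)h_e$, say $e\in I_1$. From now on $h$ denotes the values at this moment. Adding $e$ to $S$ raises $H$ by $h_e$ and raises no marginal value. The tokens of $e$ can then be deleted at no cost.

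Suppose that $e\notin I_a$ and that $e$ forms a circuit with $S\cup I_a$, where $S$ is the solution before the pick. Since $(S\cup I_1)\setminus\{e\}$ does not span $e$, it fails to span some other item $d$ of this circuit. Then $d\in I_a$, and replacing $e$ by $d$ in $I_1$ was a possible swap, so $h_d\le h_e+6\delta$. Delete $d$ from $I_a$. With $r=2^{1-x_e}\le2$, facts (i) and (ii) bound the cost of all these deletions by
\[
\sum_{t=1}^{k(1-x_e)}\theta(1-\theta)^{-t}(h_e+6\delta)=(r-1)(h_e+6\delta).
\]
Next, at most one item is lost. By (i), (iii) and the choice of $e$, deleting its tokens costs at most $r\big((2^{x_e}-1)h_e+2\delta\big)=(2-r)h_e+2r\delta$. The two costs sum to at most $h_e+10\delta$, so $H$ drops by at most $10\delta$ per round. When no token is left, $f(S)=H\ge(1-23m/k)\optm/2$.
\end{proof}

\section{From a Sum to a Maximum via Prices}\label{sec:prices}

For $n=p$, Theorem~\ref{thm:main} lowers the factor from $2p$ to about $4p/3$. We now lower it to $(1+o(1))p$.

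\begin{theorem}\label{thm:prices}
Let $N=\max\{n,p\}$ and $\eps\in(0,1)$. An agent with a monotone objective and a $p$-matchoid constraint has a deterministic polynomial-time policy that secures $(1-\eps)\optm/(N^{1/3}+1)^3$.
\end{theorem}

\begin{proof}
Consider a loopless matroid $\cM$ on a set $E$ with rank function $r$, and a vector $z\in\mathbb{R}_{\ge0}^E$. Put $F_0=\emptyset$. While $F_{i-1}\ne E$, let $F_i$ be an inclusion-maximal set $X\supsetneq F_{i-1}$ among those maximizing
\[
\frac{z(X\setminus F_{i-1})}{r(X)-r(F_{i-1})},
\]
and let $\lambda_i$ be the maximum. The sets $F_i$ are flats, they can be found by submodular minimization, and $\lambda_1\ge\lambda_2\ge\dots\ge0$. The \emph{level} of $e\in F_i\setminus F_{i-1}$ is $\lambda(e)=\lambda_i$. Let $\cM^z$ be the direct sum of the minors $(\cM|F_i)/F_{i-1}$. Its independent sets are independent in $\cM$. The next lemma is in the spirit of \cite{HJPSZ}; we prove it below for completeness.

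\begin{lemma}\label{lem:levels}
The levels have the following properties.
\begin{enumerate}
\item[(a)] If $B$ is independent in $\cM^z$, its span in $\cM^z$ has $z$-weight at most $\lambda(B)$. In particular, $z_e\le\lambda(e)$.
\item[(b)] If $I$ is independent in $\cM$, then $\lambda(I)\le z(E)$.
\item[(c)] The function $\Phi(z)=\frac12\lambda\cdot z$ satisfies $\Phi(z')\le\Phi(z)+\lambda\cdot(z'-z)+\|z'-z\|_1^2$ for all $z'\ge0$.
\end{enumerate}
\end{lemma}

Add free matroids on single items until every item belongs to exactly $N$ matroids. Given $z\in\mathbb{R}_{\ge0}^M$, the \emph{price} $\pi_e$ is the sum of the $N$ levels of $e$. Call a set \emph{admissible} if it is feasible for the matchoid formed by the $\cM_j^z$. Admissible sets are feasible. Let $S$ be admissible, and let $B$ consist of the items $e$ for which $S+e$ is not. Summing (a) and (b) over the matroids gives
\begin{equation}\label{eq:prices}
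z(B)+Nz(S)\le\pi(S),\qquad \pi(O)\le Nz(M).
\end{equation}
The second lemma ties the prices to the objective.

\begin{lemma}\label{lem:lists}
Let $K,\delta>0$, and let $f$ be monotone or not. In deterministic time polynomial in $m$, $N$, $1/K$ and $W/\delta$, one can find ordered sets $A_1,\dots,A_k$ with prefix weights $w_1,\dots,w_k\ge0$ such that the prices of $z=\frac1{kK}\sum_aw_a$ satisfy, for every $a$,
\[
w_a(e)\ge\pi_e\quad(e\in A_a),\qquad f(e\mid A_a)\le\pi_e+2\delta\quad(e\in M).
\]
\end{lemma}

Put $t=N^{-1/3}$, $K=t^{-2}$, $\eta=t/(1+t)$ and $\delta=\eps W/(2m)$. Apply the lemma and let $Z=z(M)$. The average of the values $f(A_a)$ is $KZ$. So \eqref{eq:sub} and \eqref{eq:prices} give
\begin{equation}\label{eq:Z}
\frac1k\sum_af(A_a\cup O)\le(K+N)Z+\eps\,\optm.
\end{equation}
By monotonicity, the left side is at least $\optm$.

\begin{policy}\label{pol:prices}
Compute $z$ and $\pi$ once. Call a remaining item $e$ \emph{live} if $S+e$ is admissible and $f(e\mid S)\ge(1-\eta)\pi_e$. At each turn pick a live item with largest $z_e$, if there is one.
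\end{policy}

Let $S$ be the final solution, so that $\pi(S)\le f(S)/(1-\eta)$. Define $B$ as above, and let $X=\{e\notin S:f(e\mid S)<(1-\eta)\pi_e\}$. An item outside $S\cup B\cup X$ was lost, and it was live at the preceding pick. These items thus have total weight at most $(n-1)z(S)$. Moreover, by \eqref{eq:prefix}, monotonicity and \eqref{eq:sub},
\[
w_a(X)\le f\big(S\cup(X\cap A_a)\big)\le f(S)+(1-\eta)w_a(X).
\]
Hence $z(X)\le f(S)/(K\eta)$. Using \eqref{eq:prices} and $n\le N$,
\[
Z\le nz(S)+z(B)+z(X)\le\Big(\frac1{1-\eta}+\frac1{K\eta}\Big)f(S)=(1+t)^2f(S).
\]
As $K+N=N(1+t)$, inequality \eqref{eq:Z} gives $(1-\eps)\optm\le N(1+t)^3f(S)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:levels}}]
By the choice of $\lambda_i$, every $X\subseteq F_i\setminus F_{i-1}$ satisfies
\begin{equation}\label{eq:density}
z(X)\le\lambda_i\big(r(F_{i-1}\cup X)-r(F_{i-1})\big).
\end{equation}
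This proves (a). For independent $I$ we have $|I\cap F_i|\le r(F_i)$. Summation by parts gives $\lambda(I)\le\sum_i\lambda_i(r(F_i)-r(F_{i-1}))=z(E)$, which is (b). The same argument gives $\sum_{e\in I}\lambda(e)^2\le2\Phi(z)$.

For (c), use primes for the objects defined by $z'$. We first show that $\|\lambda-\lambda'\|_\infty\le\|z-z'\|_1$. Let $e\in F_i\setminus F_{i-1}$ and $e\in F'_j\setminus F'_{j-1}$. Put $Y=F'_{j-1}$ and $d=r(F_i\cup Y)-r(Y)\ge1$. For $u\le i$, inequality \eqref{eq:density} and the submodularity of $r$ give
\[
z\big(F_u\setminus(F_{u-1}\cup Y)\big)\ge\lambda_u\big(r(F_u)-r(F_{u-1}\cup(F_u\cap Y))\big)\ge\lambda_i\big(r(F_u\cup Y)-r(F_{u-1}\cup Y)\big).
\]
Summing, $z(F_i\setminus Y)\ge\lambda(e)d$. The choice of $\lambda'_j$ gives $z'(F_i\setminus Y)\le\lambda'(e)d$. Thus $\lambda(e)-\lambda'(e)\le\|z-z'\|_1$, and the other direction is symmetric.

Now let $x_e=z_e/\lambda(e)$, with $0/0=0$. By \eqref{eq:density}, $x$ lies in the polytope of $\cM^z$, and hence in that of $\cM$. Therefore
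\[
\lambda'\cdot z\le\tfrac12\sum_ex_e\lambda(e)^2+\tfrac12\sum_ex_e\lambda'(e)^2\le\Phi(z)+\Phi(z').
\]
As $\lambda'\cdot z'=2\Phi(z')$, we get $\Phi(z')-\Phi(z)\le\lambda'\cdot(z'-z)\le\lambda\cdot(z'-z)+\|z'-z\|_1^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:lists}}]
Take the least $k$ for which $\gamma=1/(kK)$ is at most $\delta^2/(Nm^2W^2)$. Start with empty sets. Apply the following moves while possible, recomputing weights and prices after each.
\begin{itemize}
\item If $f(e\mid A_a)>\pi_e+2\delta$, append $e$ to $A_a$.
\item If some $e\in A_a$ has $w_a(e)<\pi_e$, simultaneously delete all $d\in A_a$ with $w_a(d)<\pi_d+\delta$.
\end{itemize}
Deletions can only raise the prefix weights of the survivors. Hence all items of $A_a$ have weights in $(2\delta,W]$. The potential
\[
\gamma\sum_a\|w_a\|_2^2-\tfrac12\pi\cdot z-\delta z(M)
\]
starts at $0$ and never exceeds $\gamma kmW^2$. Let $\phi_d(u)=u(u-\pi_d-\delta)$, with the prices before a move. By Lemma~\ref{lem:levels}(c), changing $w_a$ to $w'_a$ raises the potential by at least
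\[
\gamma\sum_d\big(\phi_d(w'_a(d))-\phi_d(w_a(d))\big)-N\gamma^2m^2W^2.
\]
In either move, the term of $e$ is at least $2\delta^2$. The other terms are nonnegative: a deleted item had $\phi_d\le0$, and $\phi_d$ is increasing beyond $\pi_d+\delta$. So each move gains at least $\gamma\delta^2$, and there are at most $kmW^2/\delta^2$ moves.
\end{proof}

Take $\eps=1/N$, and use Theorem~\ref{thm:main} if $n>2p$ and Theorem~\ref{thm:prices} otherwise.

\begin{corollary}
An agent with a monotone objective and a $p$-matchoid constraint can secure $\optm/(\max\{n,p\}+O(p^{2/3}))$ in polynomial time, with high probability.
\end{corollary}

\section{Improving on Greedy for General $p$-Systems}

A general $p$-system offers no tractable polytope. However, when $n$ is large, greedy picks can do badly only if a set that we can compute nearly coincides with $O$. A random pick from that set is then likely to belong to $O$, which saves one unit in the factor.

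\begin{theorem}\label{thm:systems}
An agent with a monotone objective and a $p$-system constraint has a polynomial-time policy with
\[
\E f(S)\ge\frac{\optm}{n+p-1+16\,(p^2/n)^{1/3}}.
\]
\end{theorem}

\begin{proof}
Let $\xi=(p^2/n)^{1/3}$. If $\xi\ge1/16$, the greedy guarantee $\optm/(n+p)$ of \cite{ABLLR} suffices. Otherwise put $k=\lceil p/\xi\rceil$ and $L=\lceil3\xi n\rceil$. Then $k+1\le9p/(8\xi)$, so $3p(k+1)\le4\xi^2n$.

Before her first pick, the agent computes disjoint feasible sets $V_1,\dots,V_k$ by simultaneous greedy. A pair $(e,j)$ is \emph{eligible} if $e$ is in none of the sets and $V_j+e$ is feasible. While there is such a pair, she takes one maximizing $f(e\mid V_j)$, records this marginal value as $v(e)$, and adds $e$ to $V_j$. The recorded values are nonincreasing. Unused items get $v(e)=0$. We claim that
\begin{equation}\label{eq:cover}
f(Y)\le v(Y)+\Delta\quad\text{for all feasible }Y,\qquad\text{where }\Delta=(p+1)v(M)/k.
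\end{equation}
Choose $j$ with $f(V_j)\le v(M)/k$. For $o\in Y\setminus V_j$, consider the last step at which $(o,j)$ was eligible. Either $o$ was added to another set, and $f(o\mid V_j)\le v(o)$, or an item $e$ was added to $V_j$ that made $V_j+o$ infeasible, and $f(o\mid V_j)\le v(e)$. Now \eqref{eq:sub} and Lemma~\ref{lem:charge} give \eqref{eq:cover}.

\begin{policy}
Initially no item is marked. At turn $t$:
\begin{enumerate}
\item Let $A_t$ be the set of remaining items $e$ with $S+e$ feasible, and let $\tau_t=\max_{e\in A_t}f(e\mid S)$. Stop if $A_t=\emptyset$ or $\tau_t=0$.
\item Give each $e\in A_t$ the \emph{score} $\min\{f(e\mid S),2v(e)\}$. A \emph{candidate} is an unmarked item of $A_t$ with score at least $(1-1/n)\tau_t$.
\item If there are at least $L$ candidates, mark $L$ with the highest scores and pick one of them uniformly (a \emph{random turn}). Otherwise mark all candidates and pick an item of $A_t$ with marginal value $\tau_t$ (a \emph{greedy turn}).
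\end{enumerate}
\end{policy}

Let $e_t$ be the $t$-th pick, $a_t$ its marginal value, $S$ the final solution, and $F=\E f(S)$. The $\tau_t$ are nonincreasing. Since $a_t\ge(1-1/n)\tau_t$, their sum $T$ is at most $\frac n{n-1}f(S)\le2f(S)$. For an item $o$ with $f(o\mid S)>0$, let $t(o)$ be the last turn with $o\in A_t$. Then $f(o\mid S)\le\tau_{t(o)}$. Either the pick at that turn made $o$ infeasible, and we call $o$ \emph{blocked}, or $o$ was lost right after it.

As in \cite{ABLLR}, it follows from \eqref{eq:sub} and Lemma~\ref{lem:charge} that any $c$ disjoint feasible sets have total value at most $cf(S)+cpT+(n-1)T\le(n+3cp)f(S)$. Apply this to $V_1,\dots,V_k$, and also to $O,V_1\setminus O,\dots,V_k\setminus O$. We may assume $\optm\ge nF$, as otherwise we are done. By \eqref{eq:prefix}, we obtain
\begin{equation}\label{eq:close}
v(M)\le(1+4\xi^2)nF,\qquad v(M\setminus O)\le4\xi^2nF.
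\end{equation}

We now account for $O$ more carefully. Let $w$ be prefix weights of $O$, and put $u(o)=\min\{w(o),f(o\mid S)\}$. Applying \eqref{eq:prefix} and \eqref{eq:sub} to $\{o:w(o)>f(o\mid S)\}$ gives $\optm\le f(S)+u(O)$. Apply Lemma~\ref{lem:charge} to the blocked and the picked items of $O$ together. It shows that the blocked ones contribute at most $pT-\sum_{t:\,e_t\in O}\tau_t$ to $u(O)$.

For the lost items, put $b_t=a_t$ in a random turn and $b_t=(1-1/n)a_t$ in a greedy turn. Then $b_t\ge(1-1/n)\tau_t$, and every item of $A_t$ that stays unmarked has score at most $b_t$. Call $o\in O$ \emph{exceptional} if it is ever marked or if $w(o)>2v(o)$. A lost item $o$ with $u(o)>0$ satisfies $u(o)\le b_{t(o)}$ if it is not exceptional. In any case it satisfies $u(o)\le b_{t(o)}+u(o)/n$, because $u(o)\le\tau_{t(o)}$. The marked items have total $u$-weight at most $LT$. By \eqref{eq:prefix} and \eqref{eq:cover}, the items with $w(o)>2v(o)$ have total $w$-weight at most $2\Delta$. Altogether,
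\[
\optm\le f(S)+pT+\sum_t\big((n-1)b_t-\tau_t\one[e_t\in O]\big)+\frac{LT+2\Delta}{n}.
\]
A greedy turn contributes at most $(n-2+1/n)a_t$ to the sum. A random turn contributes at most $(n-2)a_t+\tau_t\one[e_t\notin O]$, and in such a turn $\tau_t\le4v(e_t)$. Each item is marked at most once, so it is picked in a random turn with probability at most $1/L$. Taking expectations and using \eqref{eq:close},
\begin{align*}
\optm&\le\Big(n+p-1+\frac{2p+1+2L}{n}\Big)F+\frac{2\Delta}{n}+\frac{4v(M\setminus O)}{L}\\
&\le\Big(n+p-1+5\xi^3+6\xi+4\xi(1+4\xi^2)+\frac{16}{3}\xi\Big)F\ \le\ (n+p-1+16\xi)F.\qedhere
\end{align*}
\end{proof}

\section{It is Hard to Go Below $n+p-1$}

The next result shows that the guarantees for matchoids cannot extend to all $p$-systems. It holds even if the agent collects an infeasible set and outputs a feasible subset at the end.

\begin{theorem}\label{thm:lower}
Fix integers $n,p\ge2$ and $\eps>0$, and let $f(S)=|S|$. No deterministic policy with polynomially many feasibility queries secures $(1+\eps)\optm/(n+p-1)$ on all $p$-systems. If $p$ divides $n-1$, no randomized such policy does so in expectation.
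\end{theorem}

\begin{proof}
Let the agent move first, and let $m=(n+p-1)s$ with $s\to\infty$. Count her output as a last query, and let $Q=\mathrm{poly}(m)$ bound the number of queries. We construct instances with $\optm\ge m-o(m)$ in which she gets at most $s+o(m)$. To verify that they are $p$-systems, we show that $|X|\le p|B|$ whenever $B\ne X$ is a maximal feasible subset of $X$.

\emph{Randomized policies.} Split $M$ into boxes of size $p$, and put $L=\lceil m^{3/4}\rceil$. Let $\mathcal I_0$ consist of the sets whose size exceeds the number of boxes they meet by at most $L$. Let $O$ be the complement of a uniformly random set of $L$ items. The feasible sets are $\mathcal I_0\cup2^O$. If $B\in\mathcal I_0$, then $B$ meets every box that $X$ meets, so $|X|\le p|B|$. Otherwise $B\subseteq O$, $|B|>L$ and $X\setminus B\subseteq M\setminus O$, so $|X|\le2|B|$.

In each round the other agents empty $(n-1)/p$ untouched boxes, or all of them if fewer are left, and use any further picks arbitrarily. There are $s(1+(n-1)/p)$ boxes, so the agent meets at most $s$ of them. A run against the oracle of $\mathcal I_0$ is independent of $O$. Each query outside $\mathcal I_0$ has more than $L$ items, so it lies in $O$ with probability at most $\exp(-L^2/m)$. With probability $1-o(1)$, the true run therefore coincides with this one, and the output has size at most $s+L$. Some fixed $O$ gives expected value at most $s+o(m)$.

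\emph{Deterministic policies.} We answer the queries adaptively. For $0\le t\le s$, let $D_t$ be the set taken by the others in the first $t$ rounds, and put $c_t=(m-(n-1)t)/p\ge s$. Right after round $t$ (at the start, for $t=0$) we create \emph{test $t$}. A set $Y$ passes it if $|Y\setminus D_t|\le\lceil c_t\rceil$, or if $Y\setminus D_t$ is contained in a set declared feasible before the test was created. A query is declared feasible exactly when it passes all existing tests. It then passes all later tests too.

Each rejected query $Y$ fails some test $t$, and then $|Y\setminus D_t|>s$. These at most $Q$ sets $Y\setminus D_t$ have linear size, so they have a hitting set of size $O(\log Q)$. Let $O$ be its complement. In the final system, $Y$ is feasible if, for every $t$, it passes test $t$ or satisfies $Y\setminus D_t\subseteq O$. This family is down-closed, contains $O$, and agrees with all answers.

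Let $B\ne X$ be a maximal feasible subset of $X$. For each $e\in X\setminus B$, the set $B+e$ violates the condition of some index $t(e)$, which $B$ satisfies. Hence $e\notin D_{t(e)}$ and $|B\setminus D_{t(e)}|\ge c_{t(e)}$. For $t=\min_et(e)$ we get $|X|\le|B\cap D_t|+pc_t\le p|B|$, as required.

It remains to specify the picks of the others. Give each set $Y$ declared feasible the weight $(5/4)^a(1-\kappa)^b$, where $\kappa=1/(4(n-1))$. Here $a$ and $b$ count the items of $Y$ taken since its declaration by the agent and by the others, respectively. The \emph{load} of an item is the total weight of the sets containing it, and the others always take an available item of maximum load. Loads only decrease during their $n-1$ moves. These moves therefore remove at least as much weight as the agent's next pick adds to the previously declared sets. Each newly declared set has weight at most $5/4$ after that pick. So the total weight never exceeds $2Q$. As $\ln(5/4)>1/6$ and $-\ln(1-\kappa)\le1/(3(n-1))$, every declared set satisfies
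\begin{equation}\label{eq:ab}
a-\Lambda\le\frac{2b}{n-1}\le\frac{pb}{n-1},\qquad\text{where }\Lambda=6\ln(2Q).
\end{equation}

Let $S$ be the output, let $Y$ be the first set declared feasible that contains $S$, and let $t$ be the latest test at that time. Since $S\subseteq Y\setminus D_t$, the choice of $Y$ forces $|Y\setminus D_t|\le\lceil c_t\rceil$. If $t=s$, then $|S|\le s$. Otherwise the agent held $t'\le t$ items of $Y$ at that time, and the final counts satisfy $t'+a+b\le c_t+1$. By \eqref{eq:ab} and $\Lambda\ge1$,
\[
pt'+(n+p-1)(a-\Lambda)\le pc_t\le m-(n-1)t'.
\]
Thus $|S|\le t'+a\le s+\Lambda$.
\end{proof}

\section{Dispensing With Monotonicity}

For non-monotone objectives the agent \emph{chooses with coins}. Whenever her rule selects an item, she picks it with probability $\sigma$. Otherwise she discards it permanently and, in the same turn, applies the rule to the items not yet discarded. Let $C$ be the set of items for which a coin is tossed. Each item ends up in $S$ with probability at most $\sigma$, which lets us use the following known fact.

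\begin{lemma}[{\cite[Lemma 2.2]{BFNS}}]\label{lem:sampling}
Let $u$ be nonnegative and submodular, not necessarily with $u(\emptyset)=0$. If a random set $R$ contains each item with probability at most $\sigma$, not necessarily independently, then $\E\,u(R)\ge(1-\sigma)u(\emptyset)$.
\end{lemma}

\begin{theorem}\label{thm:nm-systems}
An agent with a possibly non-monotone objective and a $p$-system constraint has a polynomial-time policy with $\E f(S)\ge\optm/(1+\sqrt{n+p-1})^2$.
\end{theorem}

\begin{proof}
Choose with coins, with $\sigma=1/(1+\sqrt{n+p-1})\le1/2$. The rule selects a remaining item of largest positive marginal value among those that can be feasibly added. For $e\in C$, let $v(e)$ be this marginal value. Then $v(S)=f(S)$, and the values are nonincreasing in time.

Each $o\in O\setminus C$ with $f(o\mid S)>0$ was eligible until some pick $e$, after which it became infeasible or was lost. So $f(o\mid S)\le v(e)$. By \eqref{eq:sub} and Lemma~\ref{lem:charge},
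\[
f(S\cup O)\le f(S)+v\big((O\cap C)\setminus S\big)+\big(pf(S)-v(O\cap S)\big)+(n-1)f(S).
\]
As $v(e)$ is determined before its coin is tossed, $\E\,v((O\cap C)\setminus S)=(1/\sigma-1)\,\E\,v(O\cap S)$. Lemma~\ref{lem:sampling} for $f(\cdot\cup O)$ now gives $(1-\sigma)\optm\le(n+p-2+1/\sigma)\,\E f(S)$, which is the claim.
\end{proof}

\begin{theorem}\label{thm:nm-matchoids}
Let $N=\max\{n,p\}$. An agent with a possibly non-monotone objective and a $p$-matchoid constraint has a polynomial-time policy with $\E f(S)\ge(1-O(N^{-1/3}))\,\optm/N$.
\end{theorem}

\begin{proof}
We keep the notation of Section~\ref{sec:prices} and may assume $t=N^{-1/3}<1/2$. Run Policy~\ref{pol:prices} with coins, with $\sigma=t^2$ and $\eps=t$. Monotonicity was used twice in its analysis, and we replace both steps.

First, suppose that $e$ lies in a fraction $y>0$ of the sets $A_a$. Then $z_e>0$ and $z_e\ge y\pi_e/K\ge yNz_e/K$, so $y\le K/N=t$. By Lemma~\ref{lem:sampling}, the left side of \eqref{eq:Z} is at least $(1-t)\optm$. Hence
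\begin{equation}\label{eq:Znm}
(1-2t)\optm\le N(1+t)Z.
\end{equation}

Second, we bound $z(X)$. Fix $a$ and define
\[
u(Y)=w_a(M)+\min\{f(U)-w_a(U):Y\subseteq U\subseteq Y\cup A_a\}.
\]
This function is nonnegative, and $u(\emptyset)=w_a(M)$ by \eqref{eq:prefix}. It is submodular, because the union and the intersection of minimizers for $Y$ and $Y'$ are allowed for $Y\cup Y'$ and $Y\cap Y'$, respectively. Taking $U=S\cup(X\cap A_a)$ and using \eqref{eq:sub} gives $u(S)\le w_a(M)+f(S)-\eta w_a(X)$. By Lemma~\ref{lem:sampling}, $\eta\,\E w_a(X)\le\E f(S)+\sigma w_a(M)$. Averaging over $a$,
\[
\E z(X)\le t(1+t)\big(\E f(S)+Z\big).
\]

As before, $Z\le z(C)+(n-1)z(S)+z(B)+z(X)$. By \eqref{eq:prices}, $\E z(C)=\E z(S)/\sigma\le t\,\E\pi(S)$ and $(n-1)z(S)+z(B)\le\pi(S)$. Since $\pi(S)\le(1+t)f(S)$, we conclude that
\[
(1-t-t^2)Z\le(1+t)(1+2t)\,\E f(S).
\]
Together with \eqref{eq:Znm}, this proves the theorem.
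\end{proof}

\section{Discussion and Open Questions}

Up to a factor $1-\eps$, an agent with a monotone objective and a matroid constraint has the same worst-case guarantee in Round-Robin as an unconstrained additive agent. The same holds for $p$-matchoids once $n\ge2p+1$. This does not conflict with the NP-hardness result of \cite{ABLLR}, which concerns beating the greedy policy on every instance where that is possible. Several questions remain.

\medskip\noindent\textit{Few agents.} We have not determined the exact factor for $p$-matchoids with $p\ge2$ and $n\le2p$. Is $\max\{n,p+1\}$ attainable? For general $p$-systems with $p\ge2$, the best deterministic factor lies between $n+p-1$ and $n+p$.

\medskip\noindent\textit{Weaker oracles.} For $p\ge2$, our matchoid policies use the individual matroids. Can similar guarantees be obtained with one feasibility oracle, or for all $p$-extendible systems?

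\medskip\noindent\textit{Envy.} The greedy policy also gives approximate feasible envy-freeness up to one item \cite{ABLLR}. We do not claim this for our policies. It would be interesting to combine such a guarantee with the optimal factor $n$.

\end{document}
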